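# A short proof of the sample-width bound for classifiers on finite metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [3], Anthony and Ratsaby bounded the error of an arbitrary binary classifier on a finite metric space in terms of its width on an i.i.d. sample and the covering numbers of the space. This paper gives a short, self-contained proof of their theorem. We replace the classifier by a three-valued function that is constant on the cells of a partition, and we control all such functions with one application of Markov's inequality. As in [3], the bound holds simultaneously for all classifiers and all values of the width parameter. It has smaller constants, and the logarithms of the ratio of diameter to width disappear.

## 1 Introduction

### 1.1 Overview

In [2], Anthony and Ratsaby introduced sample width for classifiers on the real line. They went on to treat finite metric spaces in [3] and multi-category classifiers in [4]. The main theorem of [3] (Theorem 4.1 there, and Corollary 4.2 below) bounds the error of a classifier by three times its empirical margin error, plus a term of order $1/m$, where $m$ is the sample size.

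The proof in [3] starts from a relative-deviation theorem of Bartlett [6] for real-valued classes, which itself rests on symmetrization. It then solves a quadratic inequality and uses a sieve to make the result uniform in the margin. Finally, it shows that signed width functions are Lipschitz and covers them by quantizing their values.

Our proof never approximates the width function. On a set of diameter less than $\gamma$, we record only whether the classifier is always positive, always negative, or mixed. A mixed set contains no point of width $\gamma$ or more, so all its sample points already count as margin errors. With $k$ such sets there are only $3^k$ possible records, and an elementary bound for finite classes finishes the argument. No result from learning theory is assumed.

The closest earlier argument we know is that of Xu and Mannor [13]. They analyse large-margin classifiers by partitioning the domain into cells of small diameter. They also allow exceptional sample points, and they handle a data-dependent margin by a union bound over the number of cells. We use these ideas here. Their deviation term for $k$ cells has order $\sqrt{k/m}$, however, so their bound does not imply that of [3].

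The other ingredients also have precedents. Theorem 2.1 is a standard Occam bound (see [7] and, for this form, [12]), which we prove in full. A third value for points near the decision boundary is familiar from partial concept classes [1]. Enclosing each error set in a member of a fixed finite family is a one-sided form of bracketing, a method applied to metric spaces in [10]. Our contribution is to combine these ideas into a direct proof of the full theorem of [3].

Other approaches to classification in metric spaces use the Rademacher complexity or fat-shattering dimension of Lipschitz classes [11, 8]. Rates of order $1/m$, up to logarithmic factors, are obtained for consistent compressed nearest-neighbor rules in [9]. In [5], the optimal sample complexity of margin-realizable learning with Lipschitz functions is expressed through packing numbers. These last two results concern suitably chosen learning rules, whereas the theorem of [3] applies to every classifier and every distribution.

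### 1.2 The metric space and the notion of width

Let $(\mathcal X,d)$ be a nonempty finite metric space. The *diameter* of a nonempty subset is the largest distance between two of its points. A *classifier* is any function $h:\mathcal X\to\{-1,1\}$. Its *width* and *signed width* at $x$ are
$$
w_h(x)=\min\{d(x,x'):h(x')\ne h(x)\},\qquad f_h(x)=h(x)\,w_h(x).
$$
For constant $h$ we put $w_h=\infty$. Any other nonnegative convention would serve equally well.

We need just one property of width. For $\gamma>0$ and $y\in\{-1,1\}$,
$$
yf_h(x)\ge\gamma\quad\Longrightarrow\quad h(x')=y\ \text{ whenever } d(x,x')<\gamma. \tag{1}
$$
Indeed, the left side forces both $h(x)=y$ and $w_h(x)\ge\gamma$.

## 2 Measuring the error of a classifier

### 2.1 The probabilistic model

Let $P$ be any probability measure on $Z=\mathcal X\times\{-1,1\}$, and let the sample $\xi=((x_i,y_i))_{i=1}^m$ be drawn from $P^m$. For $g:\mathcal X\to\{-1,0,1\}$, define the *error* and the *sample error* by
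$$
\mathrm{er}_P(g)=P(g(X)\ne Y),\qquad \mathrm{er}_\xi(g)=\frac1m\,|\{i:g(x_i)\ne y_i\}|.
$$
Thus the value $0$ always counts as a mistake. The *empirical $\gamma$-margin error* of a classifier $h$ is
$$
\hat P_m(Yf_h(X)<\gamma)=\frac1m\,|\{i:y_if_h(x_i)<\gamma\}|.
$$

### 2.2 Covering numbers of the space

For $\alpha>0$, a set $C\subseteq\mathcal X$ is an *$\alpha$-cover* if every point of $\mathcal X$ is at distance at most $\alpha$ from some point of $C$. We write $N_\alpha$ for the least size of an $\alpha$-cover, so that $1\le N_\alpha\le|\mathcal X|$.

### 2.3 A generalization result for finite classes

**Theorem 2.1** *Let $G_1,\dots,G_n$ be fixed sets of functions from $\mathcal X$ to $\{-1,0,1\}$, with $|G_k|\le3^k$. Let $m\ge1$ and $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, for all $k$ and all $g\in G_k$,*
$$
\mathrm{er}_P(g)\le2\,\mathrm{er}_\xi(g)+\frac2m\left(k\ln6+\ln\frac1\delta\right). \tag{2}
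$$

**Proof:** Fix $g$ and put $p=\mathrm{er}_P(g)$. By independence, and since $1/e\le1/2$,
$$
\mathbb E\,e^{-m\,\mathrm{er}_\xi(g)}=(1-p+p/e)^m\le(1-p/2)^m\le e^{-mp/2}.
$$
Hence the random variable
$$
S=\sum_{k=1}^n\ \sum_{g\in G_k}6^{-k}\exp\left(\frac m2\,\mathrm{er}_P(g)-m\,\mathrm{er}_\xi(g)\right)
$$
has $\mathbb E S\le\sum_k3^k6^{-k}<1$. By Markov's inequality, $S\le1/\delta$ with probability at least $1-\delta$. In that event every term of $S$ is at most $1/\delta$, and taking logarithms gives (2). $\square$

## 3 Replacing a classifier by a three-valued function

For each $k=1,\dots,|\mathcal X|$, fix a partition $\Pi_k$ of $\mathcal X$ into at most $k$ cells whose largest cell diameter is as small as possible. Such a partition exists because $\mathcal X$ is finite. Let $G_k$ consist of the functions from $\mathcal X$ to $\{-1,0,1\}$ that are constant on each cell of $\Pi_k$. Then $|G_k|\le3^k$, and $G_k$ is chosen without reference to the sample or the width parameter.

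**Theorem 3.1** *Let $h$ be a classifier, let $0<\alpha<\gamma/2$, and put $k=N_\alpha$. There is $g\in G_k$ such that, for all $(x,y)\in Z$,*
$$
yf_h(x)\ge\gamma\quad\Longrightarrow\quad g(x)=y\quad\Longrightarrow\quad h(x)=y. \tag{3}
$$

**Proof:** Assign each point of $\mathcal X$ to a nearest member of a smallest $\alpha$-cover. This partitions $\mathcal X$ into at most $k$ cells, each of diameter at most $2\alpha<\gamma$. By the choice of $\Pi_k$, its cells also have diameter less than $\gamma$.

Let $g$ equal $h$ on those cells of $\Pi_k$ where $h$ is constant, and let $g=0$ on the other cells. Then $g\in G_k$. If $yf_h(x)\ge\gamma$, then by (1) $h$ equals $y$ on the whole cell containing $x$, so $g(x)=y$. If $g(x)=y$, then $g(x)\neq0$, so $h(x)=g(x)=y$. $\square$

## 4 An error bound in terms of covering numbers of $\mathcal X$

Theorems 2.1 and 3.1 combine to give the main result.

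**Theorem 4.1** *Let $\mathcal X$ be a finite metric space, let $P$ be a probability measure on $\mathcal X\times\{-1,1\}$, let $m$ be a positive integer, and let $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, the following holds for every $h:\mathcal X\to\{-1,1\}$, every $\gamma>0$ and every $\alpha\in(0,\gamma/2)$:*
$$
P(h(X)\ne Y)\le2\,\hat P_m(Yf_h(X)<\gamma)+\frac2m\left(N_\alpha\ln6+\ln\frac1\delta\right). \tag{4}
$$

**Proof:** Apply Theorem 2.1 to the classes $G_k$ of Section 3, and consider a sample for which (2) holds for all $k$ and all $g\in G_k$. Given $h$, $\gamma$ and $\alpha$, take $k=N_\alpha$ and the function $g$ of Theorem 3.1. The two implications in (3) give, respectively,
$$
\mathrm{er}_\xi(g)\le\hat P_m(Yf_h(X)<\gamma)\qquad\text{and}\qquad \mathrm{er}_P(h)\le\mathrm{er}_P(g).
$$
Substituting these into (2) yields (4). $\square$

The theorem of Anthony and Ratsaby now follows by comparing terms. The symbol $B$ in their statement is the upper end of the range of $\gamma$, which is the diameter of $\mathcal X$.

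**Corollary 4.2** ([3, Theorem 4.1]) *Under the hypotheses of Theorem 4.1, let $B$ be the diameter of $\mathcal X$. With $P^m$-probability at least $1-\delta$, for every $h:\mathcal X\to\{-1,1\}$ and every $\gamma\in(0,B]$,*
$$
P(h(X)\ne Y)\le3\,\hat P_m(Yf_h(X)<\gamma)+\frac4m\left(N_{\gamma/12}\ln\frac{27B}{\gamma}+\ln\frac{4B}{\gamma\delta}\right).
$$

**Proof:** Take $\alpha=\gamma/12$ in (4). Since $\gamma\le B$, we have $6\le27B/\gamma$ and $1/\delta\le4B/(\gamma\delta)$. $\square$

Any upper estimate of $N_\alpha$ may be inserted in (4). In particular, the domination-number and greedy set-covering methods discussed in [3] can now be used at any scale below $\gamma/2$, in place of $\gamma/12$.

## 5 Conclusions

We have proved the sample-width theorem for binary classifiers on finite metric spaces using a partition, a count of three-valued functions, and Markov's inequality. The values of the width function are never quantized, which removes the factor $\ln(27B/\gamma)$ multiplying the covering number. The finite classes are indexed by their number of cells, so a single event covers every $\gamma$, and the additive term $\ln(4B/\gamma)$ disappears as well. Both the classifier and the width parameter may still be chosen after the sample has been seen.
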